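# Minimax Rates for $\ell_1$-Constrained Neural-Network Outcome Weighted Learning: Sharp Dependence on Dimension under Uniform Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outcome weighted learning with $\ell_1$-constrained shallow ReLU networks has estimation error $O(\sqrt{\log d/n})$ for $n$ patients and $d$ bounded covariates. We study how far this bound can be improved in a balanced two-arm trial with bounded rewards, when the logistic target lies in the unit ball of the network class and $n\ge\log(ed)$. For uniform covariates on the cube, we determine the metric entropy, the minimax surrogate risk and the minimax regret in every dimension, up to absolute constants. For $\log^3(en)\le d\le n$, the surrogate rate is $\sqrt{\log d/n}\,(\log d/\log n)^{1/4}$. For arbitrary covariate distributions on the cube and large $n$, the original bound is already optimal when $\log d\ge\sqrt{\log n\log\log n}$. Below this threshold we give a lower bound but do not determine the distribution-free rate. We show that improving the original bound at every scale $\log d\asymp(\log\log n)^C$ would place inner product modulo two outside the communication polynomial hierarchy.

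*Keywords:* Individualized treatment rule; Matrix rigidity; Metric entropy; Path norm; Variable selection

## 1 Introduction

An individualized treatment rule chooses a therapy from a patient's covariates. When many clinical, genetic and imaging measurements are available, it matters how the cost of learning the rule grows with their number. Outcome weighted learning (OWL) treats the problem as classification with rewards as weights (Zhao et al., 2012).

Wang (2026) developed OWL for networks with one hidden layer. The variable-selection version, NNOWL-VS, is analyzed under $\ell_1$ constraints on both layers, as in Bach (2017). Its estimation error is $O(\sqrt{\log d/n})$, and the logarithm is interpreted as the cost of nonlinear variable selection.

One line of earlier work fixes $d$. Siegel and Xu (2024) found the order of the metric entropy of shallow ReLU networks, with constants depending on $d$. The corresponding regression rate is $n^{-(d+3)/(2d+3)}$, which network estimators attain up to logarithmic factors (Parhi and Nowak, 2023; Yang and Zhou, 2024; see also Li et al., 2026). Liu et al. (2024) gave an entropy upper bound with explicit dependence on $d$.

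A second line lets $d$ grow. Linear functions force the rate $\sqrt{\log d/n}$ when $d$ exceeds $\sqrt n$ by a power of $n$ (Raskutti et al., 2011). The closest work to ours is Klusowski and Barron (2017), who obtain lower bounds from orthogonal sinusoids. A sinusoid in $k$ inputs has ReLU norm of order $k^2$. For $\log^3(en)\le d\le n$, their packing, scaled into our class, therefore gives $k^{-3/2}\sqrt{\log d/n}$ with $k\asymp\log n/\log d$. The gap to the upper bound is unbounded when $d=n^{o(1)}$.

This article makes three contributions in the model of Section 2. First, we close the gap for uniform covariates. The correct factor in the range above is $k^{-1/4}$, and we obtain matching bounds in all other dimensions as well. The constrained NNOWL-VS estimator attains the rate when $d\ge\log(en)$. Second, we construct dependent covariates for which $\sqrt{\log d/n}$ is optimal with $d$ as small as $\exp\sqrt{\log n\log\log n}$. Third, we relate distribution-free improvements in much smaller dimensions to a problem in communication complexity.

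Section 2 defines the model. Section 3 states the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 The NNOWL-VS Estimator

We observe $n$ independent copies of $(X,A,R)$. The covariate $X$ has law $Q$ on $[-1,1]^d$, the treatment $A\in\{-1,1\}$ is a fair coin independent of $X$, and $R\in[0,1]$. Put $\eta=2R$, $\mu_a(x)=\mathbb E[R\mid X=x,A=a]$ and $\ell(u)=\log(1+e^{-u})$. The risks of a score $f$ are
$$
\mathcal R(f)=\mathbb E[\eta\,\mathbb I\{A\ne\operatorname{sign}f(X)\}],\qquad \mathcal R_\ell(f)=\mathbb E[\eta\,\ell(Af(X))].
$$
Let $\mathcal E(f)$ and $\mathcal E_\ell(f)$ be their excesses over the infima among measurable scores. The regret $\mathcal E(f)$ is the expected reward lost by the rule $\operatorname{sign}f$.

Let $\Theta=\{\theta=(w,b):|w|_1+|b|\le1\}$ and $\sigma_\theta(x)=(w^\top x+b)_+$. The class $\mathcal F$ is the uniformly closed convex hull of $\{\pm\sigma_\theta:\theta\in\Theta\}$. It is the infinite-width NNOWL-VS class with all radii equal to one. Let $\hat f$ minimize the empirical surrogate risk over $\mathcal F$.

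### 2.2 Minimax Risks

Let $\mathcal P(Q)$ consist of the trials with covariate law $Q$ for which some $f_*\in\mathcal F$ has $\mathcal E_\ell(f_*)=0$. Define
$$
\mathfrak M(n,Q)=\inf_{\tilde f}\sup_{\mathcal P(Q)}\mathbb E\,\mathcal E(\tilde f),\qquad 
\mathfrak M_\ell(n,Q)=\inf_{\tilde f}\sup_{\mathcal P(Q)}\mathbb E\,\mathcal E_\ell(\tilde f).
$$
The estimator $\tilde f$ is arbitrary and may use $Q$. In this model, Wang (2026, Lemma 3.1 and Theorems 3.8–3.9) gives
$$
\mathcal E(f)\le2\sqrt{\mathcal E_\ell(f)},\qquad \mathbb E\,\mathcal E_\ell(\hat f)\le C\sqrt{\log(ed)/n}.\tag{1}
$$
In particular, $\mathfrak M^2\le4\mathfrak M_\ell$.

We write $U$ for the uniform law on $[-1,1]^d$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ and $\asymp$ are absolute. They never depend on $n$ or $d$.

## 3 Theoretical Results

### 3.1 Metric Entropy

For $N\ge1$, put $L=\log(eN)$ and
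$$
k=\begin{cases}\max\{1,\ L/\log(ed/L)\},&L\le d,\\ d\,e^{L/d},&L>d,\end{cases}\qquad \kappa=\min(k,d).
$$
Up to a constant factor, $k$ is the degree at which the space of polynomials in $d$ variables reaches dimension $N$. Define
$$
h(a,b)=\min(a,b)\log\frac{e\max(a,b)}{\min(a,b)},\qquad r=\kappa^{1/4}k^{-3/2},\qquad H=h(d,\kappa^2),\qquad \rho(N)=r\sqrt H .
$$
Let $e_N$ be the infimum of the radii at which $\mathcal F$ can be covered by at most $\exp(N)$ balls in $L_2(U)$.

**Theorem 3.1.** *For all $d\ge1$ and $N\ge\log(ed)$, we have $e_N\asymp\rho(N)/\sqrt N$.*

The two factors in $\rho$ have separate meanings. After a suitable subspace of dimension $N$ is removed, every neuron has norm $O(r)$. What remains of a neuron can still carry information of order $H$ in its input weights.

### 3.2 Convergence Rates for Uniform Covariates

Evaluate $L$ and $k$ at $N=n$, and set
$$
\psi(n,d)=\begin{cases}
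d^{-3/4}\sqrt{\log(ed)}\;n^{-(d+3)/(2d+3)},& d<L,\\[2pt]
k^{-5/4}\sqrt{d\log(ek^2/d)/n},& L\le d<k^2,\\[2pt]
k^{-1/4}\sqrt{\log(ed/k^2)/n},& d\ge\max(L,k^2).
\end{cases}
$$

**Theorem 3.2.** *Let $d\ge1$ and $n\ge\log(ed)$. Then:*

1. $\mathfrak M_\ell(n,U)\asymp\mathfrak M(n,U)^2\asymp\psi(n,d)$.
2. *If $d\ge\log(en)$, then $\sup_{\mathcal P(U)}\mathbb E\,\mathcal E_\ell(\hat f)\lesssim\psi(n,d)$. Hence NNOWL-VS attains both minimax rates.*

In particular, for $d\ge\log^3(en)$,
$$
\mathfrak M_\ell(n,U)\asymp\sqrt{\frac{\log(ed)}{n}}\ \min\left\{1,\frac{\log(ed)}{\log(en)}\right\}^{1/4}.\tag{2}
$$
As $n\to\infty$, the bound (1) has the right order for uniform covariates exactly when $\log d\gtrsim\log n$. The surrogate rate is $o(n^{-1/2})$ exactly when $\log d=o((\log n)^{1/3})$.

The exponent $1/4$ comes from neurons whose weights have two sizes. About $k$ large weights locate a slab of probability $k^{-1/2}$, and about $k^2$ small weights encode information inside that slab.

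### 3.3 Convergence Rates for Arbitrary Covariates

The bound (1) holds for every $Q$. In this generality it is optimal over a much larger range of dimensions.

**Theorem 3.3.** *There is an absolute $n_0$ such that, if $n\ge n_0$, $d\ge\log^3(en)$ and $\log(ed)\le n$, then*
$$
\sqrt{\frac{\log d}{n}}\min\left\{1,\frac{\log^2d}{\log n\,\log\log n}\right\}^{1/4}\lesssim\sup_Q\mathfrak M(n,Q)^2\lesssim\sup_Q\mathfrak M_\ell(n,Q)\lesssim\sqrt{\frac{\log d}{n}}.
$$
*All four quantities have the same order if $\log d\ge\sqrt{\log n\log\log n}$.*

At this threshold, (2) shows that dependent covariates are harder than uniform ones by a factor of order $(\log n/\log\log n)^{1/8}$. The construction uses a low-degree polynomial that detects parity on the central layers of the Boolean cube, an idea used by Daniely (2016) and Alman and Williams (2017).

### 3.4 A Barrier in Smaller Dimensions

A family of Boolean functions of $(a,b)\in\{0,1\}^p\times\{0,1\}^p$ belongs to $\mathrm{PH}^{cc}$ if it has constant-depth AND/OR/NOT circuits of unbounded fan-in and size $\exp((\log p)^{O(1)})$. The circuit inputs may be arbitrary Boolean functions of $a$ alone or of $b$ alone (Babai et al., 1986). To our knowledge, it is open whether $\mathrm{IP}(a,b)=a^\top b\bmod2$ belongs to this class.

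**Proposition 3.4.** *If $\mathrm{IP}\in\mathrm{PH}^{cc}$, there is a constant $C_*$ such that*
$$
\sup_Q\mathfrak M(n,Q)^2\asymp\sup_Q\mathfrak M_\ell(n,Q)\asymp\sqrt{\log d/n}
$$
*for all large $n$ and all $d$ with $(\log\log n)^{C_*}\le\log d\le n-1$.*

Thus a distribution-free bound $o(\sqrt{\log d/n})$ along $d=\lceil\exp((\log\log n)^C)\rceil$, for every fixed $C$, would prove $\mathrm{IP}\notin\mathrm{PH}^{cc}$. The passage from circuits to low-rank matrices follows the rigidity arguments of Razborov (1989) and Lokam (2001).

## 4 Conclusions

For uniform covariates and a logistic target in the unit NNOWL-VS ball, the minimax rates are determined up to absolute constants whenever $n\ge\log(ed)$. For arbitrary bounded covariates, the bound of Wang (2026) is optimal well below polynomial dimension. The distribution-free rate for $\log d=o(\sqrt{\log n\log\log n})$ is not settled here. Our upper bounds concern exact minimization and do not address the cost of training.

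## Supplementary Material

### S.1 Preliminaries

Function norms $\|\cdot\|_p$ refer to the covariate law, and $\|\cdot\|=\|\cdot\|_2$. We use Sudakov's inequality, the Sudakov–Fernique comparison, symmetrization, contraction and concentration in their standard forms (Vershynin, 2018).

The function $h$ is nondecreasing in each argument and homogeneous of degree one, and $\log\binom{a+b}{a}\le2h(a,b)$. Changing $k$ by a bounded factor therefore changes $r$ and $H$ by bounded factors. In turn, $k$ changes by a bounded factor when $L$ is replaced by $L'\asymp L$ with $|L'-L|\lesssim d$. In particular, $\rho(2N)\asymp\rho(N)$, and
$$
k\asymp dN^{1/d},\qquad r\asymp d^{-5/4}N^{-3/(2d)},\qquad H\asymp d\log(ed)\qquad\text{if }L\gtrsim d.\tag{3}
$$
Always $\kappa\le L$ and $\log(ed)\le H\le\kappa^2\log(ed)$. If $k>1$, then $\log(ed)\le2L$. Hence
$$
H\sqrt\kappa\lesssim N\qquad\text{if }N\ge\log(ed).\tag{4}
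$$

We use three further facts.

**(M)** Let $D$ be a finite set of Hilbert-space vectors of norm at most $t$, and let $m\ge0$ be an integer. The convex hull of $\pm D$ has a net of radius $2t/\sqrt{m+1}$ with at most $\binom{2|D|+m}{m}$ points. This is Maurey's lemma (Pisier, 1981).

**(S)** If $p\ge22K$, there are at least $(p/(22K))^{K/8}$ subsets of $\{1,\dots,p\}$ of size $K$ with pairwise intersections of size at most $K/8$. Indeed, a random $K$-set meets a fixed one in at least $j=\lceil K/8\rceil$ points with probability at most $\binom Kj(K/p)^j\le(22K/p)^{K/8}$. Greedy selection gives the claim.

**(D)** The orthogonal projection of $U$ onto a line or plane has a density bounded above by $Ce^{-c|u|_2}$, and bounded below by $c$ on $|u|_2\le c$. These bounds hold for every centered log-concave density with covariance $I/3$ in dimension at most two (Lovász and Vempala, 2007; Klivans et al., 2009).

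### S.2 The Upper Bound in Theorem 3.1

**Lemma S.1.** *For each $N\ge1$, there is an orthogonal projection $T$ on $L_2(U)$, with kernel of dimension $J\le N$, such that*
$$
\|T\sigma_\theta\|\lesssim r,\qquad \|T(\sigma_\theta-\sigma_{\theta'})\|\lesssim kr\,|\theta-\theta'|_2\qquad(\theta,\theta'\in\Theta).\tag{5}
$$
*If $L\le d$, then $J\le N^{1/10}$, and $\|u\|_\infty\le J\|u\|$ for every $u\in\ker T$.*

*Proof.* We bound spectral tails by surface area, following the idea of Ledoux (1994) and Klivans et al. (2008).

Let $\tau$ be the triangular wave of period 4 that is the identity on $[-1,1]$. Composition with $\tau$ in each coordinate embeds $L_2(U)$ isometrically in $L_2$ of the torus $(\mathbb R/4\mathbb Z)^d$ with normalized measure. Let $T_k$ project onto the characters $e^{i\pi\nu^\top x/2}$, $\nu\in\mathbb Z^d$, with $|\nu|_1>k$. It preserves $L_2(U)$, where its kernel is spanned by $\binom{d+\lfloor k\rfloor}{d}$ products of cosines. We first prove (5) for $T_k$, for any real $k\ge1$.

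Put $\delta=\sqrt\kappa/k$, and let $g$ be a standard Gaussian vector. If $|\nu|_1>k$, then $|\nu|_2^2\ge\max(k,k^2/d)=\delta^{-2}$. Parseval's identity and the inequality $(a-b)^2\le2\big|a|a|-b|b|\big|$ give
$$
\|T_ku\|^2\le\mathbb E\|u(\cdot+\delta g)-u\|^2\le2\delta\,\mathrm{TV}(u|u|).\tag{6}
$$
Here $\mathrm{TV}$ is the total Euclidean variation of the distributional gradient on the torus, with the same normalization. The last step uses $\mathbb E|g^\top e|\le1$ for unit vectors $e$.

Let $I_\theta=\mathbb I\{w^\top x+b>0\}$, $\lambda(x)=v^\top x+v_0$ and $u=\lambda I_\theta$. Folding by $\tau$ creates no jumps. Thus $\mathrm{TV}(u|u|)$ is at most $2|v|_2\|\lambda\|_1$ plus the normalized integral of $\lambda^2$ over the section $w^\top x+b=0$. By (D), applied to the span of $w$ and $v$, the sum is $O(|v|_2^2+v_0^2)$.

Now take $(v,v_0)=\theta-\theta'$. Then $\sigma_\theta-\sigma_{\theta'}=\int_0^1\lambda I_{\theta'+t(\theta-\theta')}\,dt$. Since $\sqrt\delta=kr$, (6) gives the second bound in (5).

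For the first bound, on the torus we have $\partial_j\sigma_\theta=w_j\tau'(x_j)I_\theta$. The function $\tau'(x_j)I_\theta$ takes values in $\{0,\pm1\}$ and has variation $O(1)$. Set $a_j=\min\{1,1/(\kappa|w_j|)\}$. By (6),
$$
\sum_{|\nu|_1>k}\Big(\sum_ja_j\nu_j^2\Big)|\hat\sigma_\theta(\nu)|^2\lesssim\delta\sum_ja_jw_j^2\le\delta/\kappa .
$$
Let $S=\{j:\kappa|w_j|>1\}$, so that $\sum_{j\in S}a_j^{-1}\le\kappa$. Suppose $|\nu|_1>k$. If $\sum_S|\nu_j|>k/2$, Cauchy–Schwarz gives $\sum_Sa_j\nu_j^2\ge k^2/(4\kappa)$. Otherwise,
$$
\sum_{S^c}a_j\nu_j^2=\sum_{S^c}\nu_j^2\ge\max\{k/2,k^2/(4d)\}\ge k^2/(4\kappa).
$$
Hence $\|T_k\sigma_\theta\|^2\lesssim\delta/k^2=r^2$.

Finally, take $k$ as in Section 3.1 and let $j=\lfloor ck\rfloor$ for a small $c$. If $j=0$, then $k\asymp1$ and the identity works. Otherwise take $T=T_j$, which satisfies (5) because $j\asymp k$. In this case $L\ge2$, so $N\ge e^{L/2}$. We bound $J=\binom{d+j}{j}$ in three cases.

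- If $L\le d$, then $\log J\le2h(d,ck)\le2c(2+\log(1/c))L\le L/20$.
- If $d<L\le4d$, then $\log J\le2h(d,ce^4d)\le L/2$.
- If $L>4d$, then $J\le\max\{4^d,(2ej/d)^d\}\le N$.

In the first case, each normalized cosine product has squared supremum at most $2^j\le J$. Cauchy–Schwarz gives the last assertion. ∎

**Lemma S.2.** *If $N\ge\log(ed)$, then $T\mathcal F$ is covered by $e^{CN}$ balls of radius $C\rho(N)/\sqrt N$. If also $L\le d$, the Gaussian width of $T\mathcal F$ is $O(\rho(N))$.*

*Proof.* Suppose $L\le d$, and let $\mathbb G$ be the isonormal process on $L_2(U)$. By (M), $\Theta$ has a Euclidean $1/k$-net of size $e^{CH}$. On the ball around one net point, (5) and Sudakov–Fernique bound the expected supremum of $|\mathbb G(T\sigma_\theta)|$ by
$$
Cr+Cr\,\mathbb E\sup\{g^\top u:|u|_1\le2k,\ |u|_2\le1\}\lesssim r\sqrt H.
$$
For the last inequality, use $\mathbb E|g|_2\le\sqrt{d+1}$ when $k^2>d$. When $k^2\le d$, use $g^\top u\le2kt+\{\sum_i(|g_i|-t)_+^2\}^{1/2}$ with $t^2=2\log(ed/k^2)$.

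Each local supremum concentrates at scale $O(r)$, so maximizing over the net adds $O(r\sqrt H)$. Taking the convex hull does not change the width. Sudakov's inequality then gives the cover.

Suppose $L>d$. We chain convex hulls as in Ball and Pajor (1990). By homogeneity, it suffices to use $|\theta|_1=1$. Such a $\theta$ is determined by $w$ and the sign of $b$. This sphere therefore has $2^{-j}/k$-nets $\Theta_j$ with
$$
|\Theta_j|\le2(5\cdot2^jk)^d\le Ne^{C(j+1)H}.
$$
Link each point of $\Theta_j$ to a nearest point of $\Theta_{j-1}$. By (5), $T\mathcal F$ lies in the closure of $\sum_{j\ge0}\operatorname{conv}(\pm D_j)$, where $|D_j|\le|\Theta_j|$ and the elements of $D_j$ have norm $O(2^{-j}r)$.

Apply (M) with $m_j=\lfloor2^{-j}N/H\rfloor$. The radii sum to $O(r\sqrt{H/N})$. The logarithms of the cardinalities sum to at most
$$
\sum_{j:\,m_j\ge1}m_j\log\{e(1+2|D_j|/m_j)\}\lesssim\sum_j2^{-j}(j+1)N\lesssim N.\qquad∎
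$$

To cover $\mathcal F$, let $\epsilon_N=C_0\rho(N)/\sqrt N$ with $C_0$ large. Let $\mathcal C(N)$ be the covering number of $\mathcal F$ at radius $2\epsilon_N$. If $\log(ed)\le N<2\log(ed)$, then $k\asymp1$, so $\mathcal C(N)=1$.

For larger $N$, start from a cover at radius $2\epsilon_{N/2}\lesssim\epsilon_N$. The image of each ball under $I-T$ has dimension at most $N$, so $e^{CN}$ balls of radius $\epsilon_N$ cover it. Combining this with Lemma S.2 gives $\mathcal C(N)\le e^{CN}\mathcal C(N/2)$, and hence $\mathcal C(N)\le e^{2CN}$.

Replacing $N$ by $N/(2C)$ proves the upper bound for $N\ge2C\log(ed)$. For smaller $N$, we have $\rho(N)/\sqrt N\asymp1$ and the bound is trivial.

### S.3 The Lower Bound in Theorem 3.1

An *$(N,\epsilon)$-packing* is a set of at least $e^N$ functions in $\mathcal F$ with pairwise $L_2$ distances at least $\epsilon$ and $L_4$ norms at most $B\epsilon$. In all our constructions $B\ge1$ is absolute. The $L_4$ condition is used for the regret bounds.

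**Lemma S.3.** *Let $\mathcal A_1,\dots,\mathcal A_m$ be sets of $M\ge2$ functions, each set closed under negation. Draw $a_j\in\mathcal A_j$ uniformly and independently, and put $F=\sum_ja_j$. Let $\Pi$ be a linear contraction from $L_2$ to a Hilbert space. Assume that:*

1. *$\|\Pi(a-a')\|\ge\varrho$ for distinct $a,a'\in\mathcal A_j$;*
2. *$W=\sum_j\max_{a\in\mathcal A_j}|\langle\Pi(F-a_j),\Pi a\rangle|$ satisfies $\mathbb EW\le m\varrho^2/128$;*
3. *$\mathbb E\|F\|_4^4\lesssim(m\varrho^2)^2$.*

*Then at least $M^{cm}/2$ of the sums have $L_4$ norms $O(\varrho\sqrt m)$ and pairwise $L_2$ distances at least $\varrho\sqrt{m/8}$.*

*Proof.* By Markov's inequality, at least half of the configurations have $W\le m\varrho^2/32$ and $\|F\|_4\lesssim\varrho\sqrt m$. If two of these differ in at least $m/4$ positions, expanding the square gives
$$
\|F-F'\|^2\ge\sum_j\|\Pi(a_j-a_j')\|^2-2W-2W'\ge m\varrho^2/8.
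$$
By Chernoff's bound, a fraction at most $M^{-cm}$ of all configurations agree with a given one in more than $3m/4$ positions. Select greedily. ∎

To check condition 3, we use
$$
\mathbb E\|F\|_4^4\le\sum_j\mathbb E\|a_j\|_4^4+3\sum_{i\ne j}\mathbb E\langle a_i^2,a_j^2\rangle.\tag{7}
$$

**Proposition S.4.** *For $Q=U$ and $N\ge\log(ed)$, there is a $(2N,\epsilon)$-packing with $\epsilon\asymp\rho(N)/\sqrt N$.*

This implies the lower bound in Theorem 3.1.

*Proof.* Fix a smooth even probability density $\beta$ supported on $1\le|\omega|\le2$. Put
$$
\phi(t)=\int\beta(\omega)e^{i\omega t}\,d\omega,\qquad \phi_{\xi,b}(x)=\phi(\xi^\top x+b).
$$
Then $\phi$ is a real Schwartz function with $|\phi|\le\phi(0)=1$. The identity $\phi(t)=\int\phi''(u)(t-u)_+\,du$ shows that
$$
\phi_{\xi,b}\in C(1+|\xi|_1+|b|)\,\mathcal F.\tag{8}
$$
Write $|\xi\wedge\xi'|$ for the area of the parallelogram spanned by $\xi$ and $\xi'$. By (D) and Plancherel's identity,
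$$
\|\phi^{(j)}(\xi^\top x+b)\|^2\lesssim4^j/|\xi|_2,\qquad \|\phi_{\xi,b}\,\phi_{\xi',b'}\|_1\lesssim1/|\xi\wedge\xi'|.\tag{9}
$$
Also by (D), $\|\phi_{\xi,b}\|^2\gtrsim1/|\xi|_2$ if $|\xi|_2\ge1$ and $|b|\le c_0|\xi|_2$.

Suppose $\xi,\xi'$ have norms at most $3\Lambda$ and the same component, of length at least $\Lambda\ge1$, along some unit vector. Then $|\xi\wedge\xi'|\ge\Lambda|\xi-\xi'|_2$. Hence there are absolute constants $\Delta,c_1>0$ such that, if $|\xi-\xi'|_2\ge\Delta$ and $|b|\le c_0\Lambda$,
$$
\|\phi_{\xi,b}\pm\phi_{\xi',b}\|^2\ge c_1/\Lambda,\qquad \|2\phi_{\xi,b}\|^2\ge c_1/\Lambda.\tag{10}
$$

Both constructions below have $\log M\gtrsim H$. Take $m=\lceil C_1N/H\rceil$, with $C_1$ large enough that $M^{cm}/2\ge e^{2N}$. By (4), $m\asymp N/H$. Large constants $C_2,C_3,C_4$ are then chosen in this order.

**Case 1: $d\ge C_3L$.** Let $z$ and $y$ be disjoint blocks of $p=\lfloor d/2\rfloor$ coordinates, and put $K=\lceil C_2k\rceil\ge2$. Since $L/\log(ed/L)\le k\le L$, fact (S) supplies at least $e^{C_2L/16}\ge m$ sets $S_j$ of size $K$ in the first block.

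We also need a 1-separated set $\mathcal V\subset\mathbb R^p$ with
$$
|v|_1\le20k,\qquad |v|_2\le20\sqrt k\quad(v\in\mathcal V),\qquad \log|\mathcal V|\gtrsim H.
$$
If $k^2\le p/100$, apply (S) with set size $s=\lfloor k^2\rfloor$ and take the vectors $\mathbf 1_S/\sqrt s$. Otherwise take a maximal 1-separated subset of the Euclidean ball of radius $20k/\sqrt p$. By volume, it has at least $(20k/\sqrt p)^p$ elements.

For a large constant $t\ge20\Delta$, define
$$
\mathcal A_j=\Big\{\pm\phi\Big(t\sum_{i\in S_j}z_i+\Delta v^\top y\Big):v\in\mathcal V\Big\}.
$$
Then (10) applies with $\Lambda=t\sqrt K$. In the orthogonal Hoeffding decomposition with respect to the coordinates of $z$, let $\Pi$ keep the components involving more than $K/2$ coordinates. The sets $\Pi\mathcal A_j$ are mutually orthogonal because $|S_i\cap S_j|\le K/8$. Thus $W=0$.

For $|\omega|\ge1$, the mean of $e^{i\omega tz_i}$ has modulus at most $1/t$. Expanding $\prod_{i\in S_j}e^{i\omega tz_i}$ into means and centered factors, and integrating against $\beta$, gives
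$$
\|(I-\Pi)a\|^2\le(2/t)^K\le c_1/(16\Lambda)\qquad(a\in\mathcal A_j)
$$
when $t$ is large. So condition 1 holds with $\varrho^2=c_1/(4\Lambda)\asymp k^{-1/2}$.

Frequency vectors from different $\mathcal A_j$ span an area at least $t^2K/2$. By (9), $\langle a_i^2,a_j^2\rangle\lesssim\varrho^4$ and $\|a_j\|_4^4\lesssim\varrho^2$. Since $m\varrho^2\gtrsim1$ by (4), condition 3 follows from (7).

By (8), $F/(Ckm)\in\mathcal F$. The resulting separation has order $\varrho/(k\sqrt m)\asymp r\sqrt{H/N}$.

**Case 2: $d<C_3L$.** Put $q=C_4N^{1/d}$ and $\Lambda=q\sqrt d$, where $C_4\ge20\Delta$. With $p=\lfloor d/2\rfloor$, take a maximal $\Delta$-separated set of vectors $u\in[0,10\Delta]^p$. Let $\mathcal V$ consist of the vectors $(u,-u)$, padded with zero if $d$ is odd. By volume, $|\mathcal V|\ge(2\sqrt p)^p$. For $d=1$, take $\mathcal V=\{0\}$. In either case, $\log(2|\mathcal V|)\gtrsim d\log(ed)\ge H$.

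Draw $\xi_j$ uniformly from $[q,2q]^d$ and $b_j$ uniformly from $[-c_0\Lambda,c_0\Lambda]$, all independently. Set $\mathcal A_j=\{\pm\phi_{\xi_j+v,b_j}:v\in\mathcal V\}$ and $\Pi=I$. Every $v\in\mathcal V$ is orthogonal to $(1,\dots,1)$, so (10) gives condition 1 with $\varrho^2=c_1/\Lambda$. Expectations below include the draw of $(\xi_j,b_j)$.

For $u\in L_2(U)$, let $\hat u(\zeta)=\int u(x)e^{i\zeta^\top x}\,dU$, so that $\int|\hat u|^2=\pi^d\|u\|^2$. We have
$$
\langle u,\phi_{\xi,b}\rangle=\int\beta(\omega)e^{i\omega b}\hat u(\omega\xi)\,d\omega.
$$
Plancherel's identity in $b$, followed by integration in $\xi$, gives $\mathbb E\langle u,a_i\rangle^2\lesssim\varrho^2(\pi/q)^d\|u\|^2$. Independence and symmetry then give
$$
\mathbb E\langle u,F-a_j\rangle^2\lesssim m\varrho^2(\pi/q)^d\|u\|^2.\tag{11}
$$

Condition on $(\xi_j,b_j)$, and let $Z(v)=\langle\phi_{\xi_j+v,b_j},F-a_j\rangle$ on $[-10\Delta,10\Delta]^d$. The fundamental theorem of calculus in each coordinate yields
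$$
\sup|Z|\le\sum_{S\subset\{1,\dots,d\}}(20\Delta)^{|S|}\operatorname{avg}|\partial_SZ|,
$$
where the average is over this cube. By (9), the mixed derivative $\partial_S\phi_{\xi_j+v,b_j}$ in $v$ has norm $O(2^{|S|}\varrho)$. Thus (11) gives
$$
\mathbb E\sup|Z|\le C\varrho^2(1+40\Delta)^d\sqrt{m(\pi/q)^d}\le\varrho^2/400
$$
for large $C_4$, because $m\lesssim N$. Hence $\mathbb EW\le m\varrho^2/400$.

Averaging over $b_j$ gives $\mathbb Ea_j(x)^4\le\mathbb Ea_j(x)^2\lesssim\varrho^2$ for every $x$. Moreover,
$$
m\varrho^2\gtrsim N^{1-1/d}/\{d^{3/2}\log(ed)\}\gtrsim1,
$$
since $d\lesssim L$. Therefore (7) gives condition 3 on average. By Markov's inequality, one draw of the $(\xi_j,b_j)$ satisfies conditions 2 and 3 together.

By (8), $F/(Cqdm)\in\mathcal F$. The separation has order $q^{-3/2}d^{-5/4}/\sqrt m$, which is of order $r\sqrt{H/N}$ by (3). ∎

### S.4 Proof of Theorem 3.2

**Lemma S.5.** *If there is an $(N,\epsilon)$-packing for $Q$ with $N\ge2$, then $\mathfrak M(n,Q)\ge c_B\min(\epsilon,\sqrt{N/n})$.*

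*Proof.* Constants in this proof depend on $B$. Rescale the packing to have separation parameter $\delta=c\min(\epsilon,\sqrt{N/n})$, with $c$ small.

For distinct members $f,f'$, the Paley–Zygmund inequality gives $Q(|f-f'|\ge\delta/2)\ge2p_0$, where $p_0=1/(64B^4)$. Markov's inequality gives $Q(|f|>3B^2\delta)\le p_0$. Let $\mathcal T$ be the multiples of $\delta/8$ of modulus at most $(3B^2+1)\delta$. On a set of probability at least $p_0$, some $t\in\mathcal T$ lies between $f(x)$ and $f'(x)$, at distance at least $\delta/8$ from both.

For any treatment rules $(D_t)_{t\in\mathcal T}$, define
$$
S(f)=\sum_{t\in\mathcal T}\int|f-t|\,\mathbb I\{D_t\ne\operatorname{sign}(f-t)\}\,dQ.
$$
It follows that $S(f)+S(f')\ge p_0\delta/8$.

For $u\in\mathcal F$, let $P_u$ be the trial with Bernoulli rewards of conditional mean $1/(1+e^{-Au(X)})$. Its logistic target is $u$, its treatment contrast has modulus at least $|u|/3$, and $\mathrm{KL}(P_u,P_0)\le\|u\|^2/8$. For small $c$, every $f-t$ belongs to $\mathcal F$, since $1\in\mathcal F$.

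Choose $f$ uniformly from the packing. For each $t$, let $D_t$ be a given estimator's rule on an independent sample of size $n$ from $P_{f-t}$. The mutual information between $f$ and all the samples is at most $Cn\delta^2\le N/8$.

By Fano's inequality, minimizing $S$ fails to identify $f$ with probability at least $1/2$. On failure, $S(f)\ge p_0\delta/16$. Since $|\mathcal T|=O(1)$, the expected regret under some $P_{f-t}$ is $\gtrsim\delta$. ∎

**Part 1.** We balance entropy against sample size, as in Yang and Barron (1999). Let $N_*=\max\{n\psi,\log(ed)\}$. We claim that
$$
N_*/n\asymp\rho(N_*)^2/N_*\asymp\psi.\tag{12}
$$
Here $L$ and $k$ are evaluated at $n$.

If $d\ge L$, then $n\psi=\sqrt n\,\rho(n)$ lies between $\sqrt nL^{-5/4}$ and $n$. It is also $\gtrsim\log(ed)$: it equals $\sqrt{n\log(ed)}$ when $k=1$, and $\log(ed)\le2L$ otherwise. Thus $\log(eN_*)\asymp L$ and $\rho(N_*)\asymp\rho(n)$, which gives (12).

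If $d<L$, then $N_*\asymp d^{-3/4}\sqrt{\log(ed)}\,n^{d/(2d+3)}$ and $\log(eN_*)\gtrsim d$. Substitution in (3) gives (12).

Proposition S.4 and Lemma S.5 now give $\mathfrak M(n,U)^2\gtrsim\psi$.

For the upper bound, put $\bar\mu=\mu_1+\mu_{-1}\le2$ and $\Gamma_f=\eta\{\ell(Af)-\ell(Af_*)\}$. Since $\ell''\asymp1$ on $[-1,1]$, every $f\in\mathcal F$ satisfies
$$
\mathcal E_\ell(f)\asymp\int\bar\mu(f-f_*)^2\,dU,\qquad |\Gamma_f|\le2,\qquad \mathbb E\Gamma_f^2\lesssim\mathcal E_\ell(f).
$$
Theorem 3.1 and (12) supply a net in $\mathcal F$ of radius $O(\sqrt\psi)$ and size at most $e^{N_*}$. By Bernstein's inequality and a union bound, empirical minimization over this net has expected excess surrogate risk $O(\psi+N_*/n)=O(\psi)$. Together with $\mathfrak M^2\le4\mathfrak M_\ell$, this proves Part 1.

**Part 2.** If $n$ is bounded or $d\ge n^{1/10}$, then $k\asymp1$ and (1) suffices. Assume otherwise. Let $P_n$ be the empirical measure and let $\varepsilon$ denote independent Rademacher signs.

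Symmetrization and contraction give $\mathbb E\sup_{\mathcal F}(P-P_n)\Gamma_f\lesssim\sqrt{\log(ed)/n}$. By bounded differences, $\mathcal E_\ell(\hat f)\le n^{-1/4}$ outside an event of probability $Ce^{-c\sqrt n}$. Applying symmetrization and contraction to this smaller class gives
$$
\mathbb E\,\mathcal E_\ell(\hat f)\lesssim e^{-c\sqrt n}+\mathbb E\sup_{f\in\mathcal F:\ \mathcal E_\ell(f)\le n^{-1/4}}|P_n\varepsilon\eta(f-f_*)|.\tag{13}
$$

Take $T$ from Lemma S.1 with $N=n$. Let $\Pi$ be the orthogonal projection onto $\ker T$ for the norm $\|u\|_\diamond^2=\int(\bar\mu+n^{-1/4})u^2\,dU$. In (13), $\|\Pi(f-f_*)\|_\diamond\lesssim n^{-1/8}$. This component therefore contributes $O(n^{-1/8}\sqrt{J/n})=O(n^{-0.57})$.

The other component contributes at most $2\mathbb E\sup_\theta|P_n\varepsilon u_\theta|$, where $u_\theta=\eta(I-\Pi)\sigma_\theta$. The projection property and Lemma S.1 give
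$$
\|u_\theta-u_{\theta'}\|_{L_2(P)}\lesssim\|T(\sigma_\theta-\sigma_{\theta'})\|,\qquad 
\|u_\theta-u_{\theta'}\|_\infty\lesssim n^{1/10+1/8}|\theta-\theta'|_1.
$$
For a class containing zero, Bernstein chaining bounds the expected Rademacher supremum by $C(\gamma_2/\sqrt n+\gamma_1/n)$. Here $\gamma_2$ and $\gamma_1$ are Talagrand's functionals for the $L_2$ and $L_\infty$ metrics. In a Hilbert space, $\gamma_2$ has the order of the Gaussian width (Talagrand, 2014, Chapter 2).

Lemma S.2 gives $\gamma_2\lesssim\rho(n)$. Volumetric nets of $\Theta$ give $\gamma_1\lesssim d\,n^{1/10+1/8}\le n^{1/3}$. Since $\rho(n)\ge L^{-5/4}$, every term in (13) is $O(\rho(n)/\sqrt n)=O(\psi)$. ∎

### S.5 Proofs of Theorem 3.3 and Proposition 3.4

A difference of two neurons can switch a linear function on and off, a device also used for memorization by Bubeck et al. (2020). Under the $\ell_1$ constraint, an inverse polynomial margin for the switch is enough.

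**Lemma S.6.** *Let $d$ exceed an absolute constant, let $0<\alpha\le1$ satisfy $n\alpha\ge d\log d$, and put $m=\lceil\sqrt{n\alpha/(d\log d)}\rceil$. Let $Z$ be a random vector in $[-1,1]^{d_1}$, where $d_1\le d/2$. Let $\lambda_1,\dots,\lambda_m$ be affine functions with coefficient $\ell_1$ norms at most one and $|\lambda_j(Z)|\ge d^{-1/8}$ almost surely. Suppose that $G_j=\mathbb I\{\lambda_j(Z)>0\}$ satisfy*
$$
\Big\|\sum_ju_jG_j\Big\|^2\ge\alpha|u|_2^2\quad(u\in\mathbb R^m),\qquad \Big\|\sum_jG_j\Big\|\lesssim\alpha m.\tag{14}
$$
*Then $\mathfrak M(n,Q)^2\gtrsim\sqrt{\alpha\log d/n}$ for some $Q$.*

*Proof.* Take a power of two $p\in(d/4,d/2]$. Let $Y$ be a uniform row of a $p\times p$ Hadamard matrix, independent of $Z$. Let $Q$ be the law of $(Z,Y)$, padded with zeros.

Put $s=\lfloor\sqrt d\rfloor$. On each support of size $s$ supplied by (S), choose a vector $v$ with entries $\pm1/s$ such that
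$$
\|v^\top Y\|_\infty\le d^{-1/8},\qquad \|v^\top Y\|_4^4\le6/s^2.
$$
Such a choice exists. For random signs, the first condition fails with probability at most $2p\exp(-sd^{-1/4}/2)<1/2$, and the second with probability at most $1/2$. The resulting set $\mathcal V$ has $\log|\mathcal V|\gtrsim s\log d$.

The margin assumption gives, almost surely,
$$
G_j\,v^\top Y=\Big(\frac{\lambda_j(Z)+v^\top Y}{2}\Big)_+-\Big(\frac{\lambda_j(Z)-v^\top Y}{2}\Big)_+ .
$$
The right side belongs to $2\mathcal F$. Let $\mathcal A_j$ consist of these functions, for $v\in\mathcal V$, and their negatives.

By (14), sending $G_j$ to $\sqrt\alpha$ times the $j$th unit vector defines a contraction on the span of the $G_j$. Extend it by zero on the orthogonal complement, and tensor it with the identity in $Y$ to obtain $\Pi$.

Since $\mathbb EYY^\top=I$, conditions 1 and 2 of Lemma S.3 hold with $\varrho^2=\alpha/s$ and $W=0$. Condition 3 holds because (7) is at most $18s^{-2}\|\sum_jG_j\|^2$. Dividing the sums by $2m$ gives an $(N,\epsilon)$-packing with $N\asymp ms\log d$ and $\epsilon^2\asymp\alpha/(ms)$. Both $N/n$ and $\epsilon^2$ have order $\sqrt{\alpha\log d/n}$. Apply Lemma S.5. ∎

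**Proof of Theorem 3.3.** The upper bounds follow from (1). Let $L=\log(en)$. If $d>\sqrt n$ or $L^3\le d<L^{32}$, the lower bound follows from Theorem 3.2. Otherwise put
$$
K=8\lceil L/\log L\rceil,\qquad p=22K^2,\qquad q=\Big\lfloor\min\Big\{\sqrt K,\frac{\log d}{32\log K}\Big\}\Big\rfloor .
$$
For large $n$, we have $q\ge1$, and (S) supplies at least $K^{K/8}\ge\sqrt n$ subsets $S_j$ of size $K$ in $\{1,\dots,p\}$.

Let $\zeta$ be uniform on $\{0,1\}^p$, and let $Z$ list its monomials of degree at most $2q$. Their number is at most $(p+1)^{2q}\le d/2$. Put
$$
t_j=\sum_{i\in S_j}\zeta_i,\qquad \mathcal I=\{K/2+2i:0\le i<q\},\qquad G_j=\mathbb I\{t_j\in\mathcal I\}.
$$
The polynomial $1-2\prod_{i\in\mathcal I}(t_j-i)^2$ equals $1$ when $G_j=1$ and is at most $-1$ otherwise. Its coefficients have absolute sum at most $(4K)^{2q}\le d^{1/8}$. Dividing it by $d^{1/8}$ gives the required affine function of $Z$.

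The central binomial estimate gives
$$
\alpha:=\tfrac12\mathbb EG_j\asymp q/\sqrt K\asymp\min\{1,\log d/\sqrt{L\log L}\}.
$$
Since $d\le\sqrt n$, the integer $m$ of Lemma S.6 satisfies $n^{1/5}\le m\le\sqrt n$ for large $n$.

The support of $G_j$ lies in one parity class of $t_j$. Its Walsh coefficients at $S$ and $S_j\setminus S$ therefore have equal modulus for every $S\subset S_j$. So its component of degree at least $K/2$ has squared norm at least $\alpha$. These components are orthogonal for different $j$, which proves the first condition in (14).

For $i\ne j$, conditioning on the bits in $S_i$ leaves at least $7K/8$ free bits in $S_j$. Hence $\mathbb EG_iG_j\lesssim\alpha^2$. Since $m\alpha\ge1$, the second condition follows. Lemma S.6 completes the proof. ∎

**Proof of Proposition 3.4.** By (1) and Theorem 3.2, only the lower bound for $d\le\sqrt n$ is needed.

We use the probabilistic polynomials of Beigel et al. (1991) and Tarui (1993). For a constant-depth circuit of size $S$ and any input distribution, some integer polynomial equals the output with probability at least $9/10$. Its coefficients have absolute sum at most $\exp((\log S)^{O(1)})$. This bound follows directly from the construction, which replaces each OR of inputs $g_j$ by $1-\prod_i(1-\sum_{j\in T_i}g_j)$ for $O(\log^2S)$ random sets $T_i$.

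Apply this to the assumed circuit for IP on $p=\lceil2\log_2n\rceil$ bits, with uniform inputs $(a,b)$. We obtain a polynomial $\Phi(a,b)$ in the circuit inputs, with absolute coefficient sum $V\le\exp((\log\log n)^{O(1)})$. It has at most $V$ monomials. Each is a Boolean function of $a$ times a Boolean function of $b$.

Let $Z$ list the factors depending on a uniform $b$. The functions $\lambda_a=(2\Phi(a,\cdot)-1)/(2V+1)$ are affine in $Z$, have coefficient norm at most one, and have modulus at least $1/(2V+1)$. Choose $C_*$ so that $d\ge(2V+1)^8$, and put $G_a=\mathbb I\{\lambda_a>0\}$.

For at least half of all $a$, the function $G_a$ differs from $\mathrm{IP}(a,\cdot)$ with probability at most $1/5$. Let $\chi_a(b)=(-1)^{a^\top b}$. For each such $a\ne0$, we have $\langle G_a,\chi_a\rangle\le-3/10$. There are at least $n^2/3$ such values of $a$.

Take $\alpha=1/25$ and $m\le\sqrt n$ as in Lemma S.6. Draw $a_1,\dots,a_m$ independently and uniformly from these values. By Parseval's identity,
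$$
\mathbb E\sum_{i\ne j}\langle\chi_{a_i},G_{a_j}\rangle^2\le3m^2/n^2\le1/100
$$
for large $n$. Fix a draw for which the sum is at most $1/100$. Its $a_i$ are necessarily distinct, and the matrix $(\langle\chi_{a_i},G_{a_j}\rangle)$ has smallest singular value at least $3/10-1/10=1/5$.

Bessel's inequality gives the first condition in (14). The second follows from $0\le G_a\le1$. Apply Lemma S.6. ∎
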